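# A Last-Iterate Lower Bound for Common Points of Two Convex Minimization Problems, and Two Regimes in Which It Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Pholasa and Suantai proved that an inertial forward-backward algorithm converges weakly to a common minimizer of two composite convex problems, with relaxation parameters varying freely in intervals $[a,b]$ and $[c,d]$. We study how far this theorem can be strengthened to a rate. Put $K=(1/c-1+b)/(1/d-1+a)>1$. For any summable inertial parameters and any admissible convergent step sizes, we construct two problems in $\ell^2$ and relaxation parameters for which the fixed point residual is not $O(k^{-\rho})$ for any $\rho>2/(3+\sqrt K)$. We show that this exponent is exact in two regimes. The first covers all composite problems when $K$ exceeds an explicit, large constant depending on the step sizes. The second covers every $K>1$ when both operators are proximity operators and the step sizes and inner relaxation parameter are constant.

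**Keywords:** Hilbert space; forward-backward algorithm; common minimizer; last iterate; lower bound

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity operator $\mathcal I$. The letter $C$ denotes positive constants that may change from line to line.

For a smooth convex function $\phi_1$ and a proper lower semi-continuous convex function $\phi_2$, the minimizers of $\phi_1+\phi_2$ are the fixed points of $\mathcal U=\operatorname{prox}_{\sigma\phi_2}(\mathcal I-\sigma\nabla\phi_1)$. The relaxed forward-backward method [1,2] is

$$z^{k+1}=z^k+\beta_k(\mathcal Uz^k-z^k).\tag{1}$$

When $\mathcal U$ is nonexpansive and has a fixed point, $\|z^k-\mathcal Uz^k\|=O(k^{-1/2})$, however $\beta_k$ varies in a compact subinterval of $(0,1)$ [3,4].

Hanjing, Pholasa and Suantai [5] sought a common solution of two such problems,

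$$\min_{x\in\mathcal H}\ \phi_1(x)+\phi_2(x)\qquad\text{and}\qquad\min_{x\in\mathcal H}\ \omega_1(x)+\omega_2(x).\tag{2}$$

With $\mathcal U_k=\operatorname{prox}_{\sigma_k\phi_2}(\mathcal I-\sigma_k\nabla\phi_1)$ and $\mathcal T_k=\operatorname{prox}_{\sigma_k^*\omega_2}(\mathcal I-\sigma_k^*\nabla\omega_1)$, their algorithm is

$$\begin{aligned}w^k&=z^k+\alpha_k(z^k-z^{k-1}),\\ y^k&=w^k+\beta_k(\mathcal U_kw^k-w^k),\\ z^{k+1}&=(1-\gamma_k)\mathcal U_kw^k+\gamma_k\mathcal T_ky^k.\end{aligned}\tag{3}$$

They proved weak convergence for summable $\alpha_k$, convergent step sizes, and arbitrary $\beta_k\in[a,b]$ and $\gamma_k\in[c,d]$. Let $\mathcal U,\mathcal T$ be the operators with the limiting step sizes, and define the residual

$$\mathcal R(z)=\|z-\mathcal Uz\|+\|z-\mathcal Tz\|.$$

Inequality (18) of [5] implies $\sum_k\mathcal R(z^k)^2<\infty$. The best of the first $k$ residuals is therefore $O(k^{-1/2})$, and (1) suggests the same rate for the last one.

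Related last-iterate results point the same way. Reich and Zalas [6] obtained polynomial rates for projections onto subspaces in a fixed cyclic order. For the subgradient method with standard step sizes, the last iterate loses only logarithmic factors, as shown by Harvey et al. [7] and Zamani and Glineur [8]. The technique of [8] was extended to stochastic methods in [9,10]. For independently sampled smooth convex losses with a common minimizer, Schliserman and Koren [11] recently obtained the rate $1/k$ in function values, up to logarithms.

We show that (3) can lose a power of $k$. The relevant quantities are

$$K=\frac{1/c-1+b}{1/d-1+a},\qquad \rho(K)=\frac{2}{3+\sqrt K}.\tag{4}$$

Theorem 1 rules out every exponent larger than $\rho(K)$, for every $K>1$. Theorem 2 gives a positive exponent under the hypotheses of [5]. It matches $\rho(K)$ for all composite problems when $K$ is large. It also matches $\rho(K)$ for every $K>1$ when $\mathcal U,\mathcal T$ are proximity operators and $\beta_k,\sigma_k,\sigma_k^*$ are constant. We are not aware of earlier last-iterate bounds for (3) with freely varying relaxation parameters.

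The upper bounds use the moving comparison point of [8]. The lower bound starts from a triangular family of linear functions like those in [7,8]. Its main difficulty is that a long list of linear functions must be activated in turn, while only the relative weight of two objectives can be changed. We select each function by the *frequency* at which this weight switches.

## 2. Preliminaries

We first collect standard facts, and then prove two lemmas that do not involve the algorithm.

**Lemma 1** ([12–14])**.** *Let $\phi_1$ be convex with $\mathcal L$-Lipschitz gradient, let $\phi_2$ be proper, lower semi-continuous and convex, and put $\Phi=\phi_1+\phi_2$ and $J_\sigma=\operatorname{prox}_{\sigma\phi_2}(\mathcal I-\sigma\nabla\phi_1)$.*

(i) *$J_\sigma$ is nonexpansive for $0<\sigma<2/\mathcal L$. As functions of $\sigma>0$, $\|x-J_\sigma x\|$ is nondecreasing and $\|x-J_\sigma x\|/\sigma$ is nonincreasing.*

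(ii) *$\phi_1(y)\ge\phi_1(x)+\langle\nabla\phi_1(x),y-x\rangle+\frac1{2\mathcal L}\|\nabla\phi_1(x)-\nabla\phi_1(y)\|^2$.*

(iii) *If $\mathcal L\le1$, then $\|J_1x-y\|^2\le\|x-y\|^2-2(\Phi(J_1x)-\Phi(y))$.*

(iv) *The Moreau envelope $x\mapsto\min_y\{\phi_2(y)+\|x-y\|^2/(2t)\}$ with parameter $t>0$ is convex and has the $1/t$-Lipschitz gradient $(\mathcal I-\operatorname{prox}_{t\phi_2})/t$. Conversely, $\mathcal I-\sigma\nabla\phi_1$ is a proximity operator for $0<\sigma\le1/\mathcal L$.*

**Lemma 2.** *Let $0<\delta_0<\delta_1<1$ and $\nu=2(1-\delta_0)/(2-\delta_0)$. There are $\mu\in(0,1)$, numbers $t_j>0$ and vectors $X_j,D_j\in\ell^2$, with $\|X_0\|=1$ and $X_j=X_{j-1}-t_jD_j$ for $j\ge1$, such that the following hold with $E_j=\mu^{(j-1)(\nu-1)}$.*

(i) *For every $X$ on the segment $[X_{j-1},X_j]$,*

$$\langle D_j,X\rangle>(1-\delta_1)E_j,\qquad \langle D_k,X\rangle\le E_j\ \ (k\ge1),\qquad \langle D_k,X\rangle<\langle D_j,X\rangle\ \ (k<j).$$

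(ii) *The distance from $X_n$ to $\operatorname{span}\{X_0,\dots,X_{n-1}\}$ is at least $C^{-1}\mu^{n\nu/2}$.*

**Proof.** Put $\tilde t_j=\mu^{j-1}-\mu^j$, $\tilde E_j=\mu^{j(\nu-1)}$, $s_0=0$ and

$$s_j=\frac{\tilde E_j-\tilde E_{j-1}}{\tilde t_j}=\frac{1-\mu^{1-\nu}}{\mu^{-1}-1}\,\mu^{j(\nu-2)}\qquad(j\ge1).$$

For orthonormal vectors $u_0,u_1,\dots$, define

$$\tilde D_j=\sum_{i<j}\sqrt{s_{i+1}-s_i}\,u_i-\frac{2s_j}{\sqrt{s_{j+1}-s_j}}\,u_j,\qquad Y_m=\frac{u_0}{\sqrt{s_1}}-\sum_{j=1}^m\tilde t_j\tilde D_j.$$

Then $\langle\tilde D_k,\tilde D_j\rangle=-s_j$ for $k>j$, and $\|\tilde D_j\|^2=s_j(1+4/(\mu^{\nu-2}-1))$. Hence

$$\langle\tilde D_k,Y_m\rangle=\begin{cases}\tilde E_m,&k>m,\\ \tilde E_{k-1}-\tilde t_k\|\tilde D_k\|^2+s_k(\mu^k-\mu^m),&k\le m.\end{cases}$$

Let $\mu\uparrow1$. Since $2(1-\nu)/(2-\nu)=\delta_0$, the second expression equals $(\psi(\mu^{m-k})+o(1))\tilde E_m$, uniformly in $k\le m$, where

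$$\psi(x)=x^{1-\nu}\bigl(1-2\delta_0+(1-\nu)(1-x)\bigr),\qquad 0\le x\le1.$$

With $y=(1-\nu)(1-x)<1$, we have $x^{1-\nu}\le1-y$ and $1-2\delta_0+y<(1-\delta_0)(1+y)$. Thus $\max\psi<1-\delta_0$. Fix an integer $M\ge2$ such that

$$1-\delta_0-\delta_0/M>\max\{\max\psi,\ 1-\delta_1\}.$$

Set $X_m=M^{-1}\sum_{i=0}^{M-1}Y_{m+i}$. Then $X_j=X_{j-1}-t_jD_j$, where $t_j>0$ and $D_j$ is the convex combination of $\tilde D_j,\dots,\tilde D_{j+M-1}$ with weights proportional to $1,\mu,\dots,\mu^{M-1}$.

Let $\pi(r)$ be the proportion of pairs $(i,i')\in\{0,\dots,M-1\}^2$ with $i-i'\le r$. Uniformly in the indices,

$$\frac{\langle D_k,X_m\rangle}{\tilde E_m}=1-2\delta_0\pi(m-k)+o(1)\quad(|m-k|<M),$$

and this ratio is at most $\max\psi+o(1)$ when $m-k\ge M$. The function $\pi$ is strictly increasing on $\{-M,\dots,M-1\}$, and $\pi(0)=\frac12+\frac1{2M}$.

For $\mu$ close to $1$, it follows that the first and third inequalities of (i) hold at $X_{j-1}$ and $X_j$, with $\tilde E_{j+M}$ in place of $E_j$. So does the second, because $\langle\tilde D_k,Y_m\rangle\le\tilde E_m$ for all $k,m$. By linearity, all three hold on the segment.

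The $u_{n+M-1}$-coordinate vanishes on $X_0,\dots,X_{n-1}$ and is a fixed positive multiple of $\mu^{n\nu/2}$ at $X_n$. This gives (ii). Finally, rescale the $X_j$, $D_j$ and $t_j$ so that $\|X_0\|=1$ and $\tilde E_{j+M}$ becomes $E_j$. $\square$

Given weights $0<v_0\le\dots\le v_N$ and a sequence $x_1,\dots,x_N$, write

$$\bar x_k=\frac1{v_k}\sum_{j=1}^k(v_j-v_{j-1})x_j,\qquad\bar x_0=0.$$

This convex combination of $0,x_1,\dots,x_k$ is the comparison point of [8]. It satisfies

$$v_k(x_k-\bar x_k)=v_{k-1}(x_k-\bar x_{k-1}).\tag{5}$$

The next lemma provides one sequence of weights that serves two objectives at once.

**Lemma 3.** *Let $\kappa>1$. Suppose that $l_k=(l_{k,1},l_{k,2})$, $1\le k\le N$, lie in a fixed compact subset of $(0,\infty)^2$ on which the ratio of the coordinates varies by a factor of at most $\kappa^2$. Adopt either the convention $\hat v_k=v_k$ or the convention $\hat v_k=v_{k-1}$. Then there are weights with*

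$$v_{k-1}\le v_k\le2v_{k-1},\qquad v_0\le CN^{-2/(3+\kappa)}v_N,$$

*where $C$ depends only on $\kappa$ and the compact set, such that the following hold for $i=1,2$ and $n\le N$.*

(i) *For all numbers $\Psi_k\ge0$,*

$$\sum_{k\le n}v_k\hat v_kl_{k,i}(\Psi_k-\bar\Psi_k)\ge\tfrac14v_n^2l_{n,i}\Psi_n.$$

(ii) *Under the first convention, for all vectors $x_k$,*

$$\sum_{k\le n}v_k^2l_{k,i}\|\bar x_k\|^2\le\varepsilon(\kappa)\sum_{k\le n}v_k^2l_{k,i}\|x_k\|^2,\qquad\varepsilon(\kappa)=\frac{4(3+\log\kappa)}{1+\kappa}.$$

**Proof.** After rescaling one coordinate, the $l_k$ lie in the cone $\mathcal K=\{W>0:\kappa^{-1}\le W_1/W_2\le\kappa\}$. Put $\eta=2/(1+\kappa)$ and define the norm

$$\mathcal N(W)=(\kappa W_1^2+\kappa W_2^2-2W_1W_2)^{1/2}.$$

Its partial derivatives are nonnegative on $\mathcal K$. Consequently, $\mathcal N(W)/W_i$ lies between $\sqrt{\kappa-1/\kappa}$ and $\kappa\sqrt{\kappa-1/\kappa}$ there. For $W,l\in\mathcal K$, the bound $l_2\le\kappa l_1$ gives

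$$l_1\mathcal N(W)^2-\eta W_1\bigl[l_1(\kappa W_1-W_2)+l_2(\kappa W_2-W_1)\bigr]\ge\kappa l_1(W_1-W_2)^2\ge0.$$

Thus $W_1\mathcal N(W)^{-\eta}$ is nondecreasing on $\mathcal K$ in every direction of $\mathcal K$. By symmetry, so is $W_2\mathcal N(W)^{-\eta}$.

Fix $W^{N+1}\in\mathcal K$, independently of $N$, with $\mathcal N(W^{N+1})^{1+\eta}$ at least the maximum of $\mathcal N$ on the compact set. Define backwards

$$v_k=\mathcal N(W^{k+1})^{-\eta},\qquad W^k=W^{k+1}+\hat v_kl_k.$$

Under the second convention this is an equation for $v_{k-1}\in(0,v_k]$, solvable by the intermediate value theorem. Writing $\mathcal N_k=\mathcal N(W^k)$, we obtain

$$\mathcal N_{k+1}\le\mathcal N_k\le2\mathcal N_{k+1},\qquad v_kW_i^{k+1}\le v_{k-1}W_i^k.\tag{6}$$

The sums $S_k=W_1^k+W_2^k$ satisfy $S_k-S_{k+1}\ge C^{-1}S_{k+1}^{-\eta}$, so $S_1^{1+\eta}\ge N/C$. Since $\eta/(1+\eta)=2/(3+\kappa)$, the bounds on the weights follow.

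In (i), the coefficient of $\Psi_j$ is

$$v_{j-1}W_i^j-v_jW_i^{j+1}+(v_j-v_{j-1})W_i^{n+1}\ge0.$$

For $j=n$ it equals $v_{n-1}\hat v_nl_{n,i}$, which proves (i).

For (ii), put $\theta_j=1-v_{j-1}/v_j$. Then $\theta_j\le\eta\log(\mathcal N_j/\mathcal N_{j+1})\le\eta$, and (6) gives $\theta_jW_i^j\le v_jl_{j,i}$. For $j\le k$ we have $W_i^k/W_i^j\le\min\{1,\kappa\mathcal N_k/\mathcal N_j\}$. Separating the term $j=k$ and comparing the others with an integral yields

$$\sum_{j\le k}\theta_j\sqrt{W_i^k/W_i^j}\le\eta+\eta\int_0^\infty\min\{1,\sqrt\kappa\,e^{-t/2}\}\,dt=\frac{\varepsilon(\kappa)}2.$$

By the Cauchy–Schwarz inequality,

$$v_k^2\|\bar x_k\|^2\le\frac{\varepsilon(\kappa)v_k}{2\sqrt{W_i^k}}\sum_{j\le k}\theta_jv_j\sqrt{W_i^j}\,\|x_j\|^2.$$

Multiply by $l_{k,i}$ and sum over $k$. The inequalities $\sum_{k\ge j}v_kl_{k,i}/\sqrt{W_i^k}\le2\sqrt{W_i^j}$ and $\theta_jW_i^j\le v_jl_{j,i}$ give (ii). $\square$

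## 3. Main Results

We work in the following setting:

- $\phi_1,\omega_1$ are convex, with $\mathcal L_1$- and $\mathcal L_2$-Lipschitz gradients;
- $\phi_2,\omega_2$ are proper, lower semi-continuous and convex;
- the set $\Theta$ of common solutions of (2) is nonempty.

The conditions on the parameters are those of [5], except that (A1) also permits $a=0$ and one degenerate interval.

(A1) $\beta_k\in[a,b]\subset[0,1)$, $\gamma_k\in[c,d]\subset(0,1)$, and $K>1$.

(A2) $\alpha_k\ge0$ and $\sum_k\alpha_k<\infty$.

(A3) $\sigma_k,\sigma\in(0,2/\mathcal L_1)$ and $\sigma_k^*,\sigma^*\in(0,2/\mathcal L_2)$, with $\sigma_k\to\sigma$ and $\sigma_k^*\to\sigma^*$.

**Remark 1.** Put $r_k=w^k-\mathcal U_kw^k$ and $r_k^*=y^k-\mathcal T_ky^k$. Then

$$z^{k+1}=w^k-p_kr_k-q_kr_k^*,\qquad p_k=1-\gamma_k+\beta_k\gamma_k,\quad q_k=\gamma_k.\tag{7}$$

Thus $K$ is the factor by which $p_k/q_k$ may vary. By Lemma 1(i), $\mathcal R$ is $4$-Lipschitz and $\|r_k\|+\|r_k^*\|$ is comparable to $\mathcal R(w^k)$. Hence

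$$\mathcal R(z^{k+1})\le C(\|r_k\|+\|r_k^*\|),\qquad\|z^{k+1}-z^k\|\le C\bigl(\mathcal R(z^k)+\alpha_k\|z^k-z^{k-1}\|\bigr).\tag{8}$$

Suppose also that $\|\mathcal U_kw^k-x\|^2\le\|w^k-x\|^2-2P$ and $\|\mathcal T_ky^k-x\|^2\le\|y^k-x\|^2-2P^*$ for some real $P,P^*$. Convexity of $\|\cdot\|^2$ then gives

$$\|z^{k+1}-x\|^2\le\|w^k-x\|^2-2p_kP-2q_kP^*.\tag{9}$$

### 3.1. The Lower Bound

**Lemma 4.** *Let $\phi_1=\omega_1=0$, and let all $\sigma_k\phi_2$ and $\sigma_k^*\omega_2$ be $G$-Lipschitz. Suppose that*

$$x^{k+1}=x^k-p_k\hat r_k-q_k\hat r_k^*+\mathsf d^k,\qquad\hat r_k\in\sigma_k\partial\phi_2(x^k),\quad\hat r_k^*\in\sigma_k^*\partial\omega_2(x^k).$$

*Then, for $k_1\le k_2$,*

$$\|z^{k_2}-x^{k_2}\|\le\|z^{k_1}-x^{k_1}\|+6G\sqrt{k_2-k_1}+\sum_{k=k_1}^{k_2-1}\bigl(\|\mathsf d^k\|+\alpha_k\|z^k-z^{k-1}\|\bigr).$$

**Proof.** The vectors $r_k$ and $r_k^*$ are subgradients of $\sigma_k\phi_2$ and $\sigma_k^*\omega_2$ at points within $G$ and $2G$ of $w^k$, respectively. Monotonicity gives

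$$\langle r_k-\hat r_k,w^k-x^k\rangle\ge-2G^2,\qquad\langle r_k^*-\hat r_k^*,w^k-x^k\rangle\ge-4G^2.$$

By (7), $\|z^{k+1}-x^{k+1}+\mathsf d^k\|^2\le\|w^k-x^k\|^2+36G^2$. The claim follows by induction, using $(A+\sqrt n)^2+1\le(A+\sqrt{n+1})^2$ for $A\ge0$. $\square$

We call the vectors $\mathsf d^k$ *defects*.

**Proposition 1.** *Fix intervals as in (A1), sequences satisfying (A2) and (A3), and $\rho>\rho(K)$. Prescribe finitely many initial pairs $(\beta_k,\gamma_k)\in\{(b,c),(a,d)\}$. For arbitrarily large $N$, there are nonnegative, positively homogeneous, polyhedral convex functions $\phi_2,\omega_2$ in dimension $O(\log N)$, a unit vector $z^0=z^1$, and a continuation of the pairs in $\{(b,c),(a,d)\}$ with $O(\log N)$ changes, such that (3) with $\phi_1=\omega_1=0$ gives*

$$\mathcal R(z^N)\ge N^{-\rho}.$$

**Proof.** *Step 1: A self-similar path.* Put $\delta=(\sqrt K-1)/(\sqrt K+1)$, so that $\rho(K)=(1-\delta)/(2-\delta)$. Choose $0<\delta_0<\delta_1<\delta_2<\delta$ with $\nu/2<\rho$ in Lemma 2. Fix $\epsilon>0$ such that

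$$2\epsilon\le\delta-\delta_2,\qquad(1-3\epsilon)(1-\delta_1)>(1-\delta_2)\Bigl(1+\frac{\epsilon}{1-\delta_1}\Bigr).\tag{10}$$

Let $V=\operatorname{span}\{X_0,\dots,X_n\}$. Let $u\in V$ be the unit vector orthogonal to $X_0,\dots,X_{n-1}$ with $\zeta=\langle u,X_n\rangle>0$. The norm decreases along the polygon of Lemma 2, so $\zeta\le1$. Set

$$E_*=\langle D_n,X_n\rangle,\quad\lambda=\epsilon\zeta,\quad\Gamma=\frac{E_*+\epsilon E_n}{1-\delta_1},\quad\Lambda=\frac\Gamma\lambda,\quad\tau=\frac{\lambda^2}\Gamma.$$

These last four numbers will scale lengths, values, slopes and times. As $n\to\infty$,

$$\log(1/\lambda)\le\tfrac12n\nu\log(1/\mu)+O(1),\qquad\log\Gamma=n(1-\nu)\log(1/\mu)+O(1).$$

We may therefore fix $n$ so that

$$\epsilon(1-\delta_2)\Gamma\ge2,\qquad\rho':=\frac{\log\lambda}{\log\tau}<\rho.\tag{11}$$

For a large integer $S$, take orthogonal copies $V_0,\dots,V_{S+1}$ of $V$. Write $X^{(m)}$ for the copy of $X$ in $V_m$. Our path starts at $X_0^{(0)}$ and has stages $m=0,\dots,S$.

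In stage $m$, the $V_m$-component first follows the polygon $\lambda^mX_0,\dots,\lambda^mX_n$. Label these segments $(m,1),\dots,(m,n)$. A final segment, labelled $(m,0)$, has displacement $\lambda^{m+1}(X_0^{(m+1)}-u^{(m)})$. Define linear forms

$$e_{m,j}=\Lambda^m\langle D_j^{(m)},\cdot\rangle\quad(1\le j\le n),\qquad e_{m,0}=\Lambda^m\frac{(1-\epsilon)E_*}{\zeta}\langle u^{(m)}-X_0^{(m+1)},\cdot\rangle.$$

Traverse segment $i=(m,j)$ with velocity $-\nabla e_i$. Its duration is $t_j\tau^m$, where $t_0=\lambda\zeta/((1-\epsilon)E_*)$.

We claim that on this segment, for every $i'=(m',j')\ne i$,

$$\begin{gathered}e_i>(1-\delta_2)\max\{\Gamma^m,e_{i'}\},\\ e_i>e_{i'}\ \text{ if }j'\le j,\qquad e_{i'}\le\Gamma^{m-1}\ \text{ if }|m'-m|\ge2.\end{gathered}\tag{12}$$

To see this, follow each form along the path.

- The form $e_{m,0}$ vanishes before segment $(m,n)$ and never exceeds $(1-\epsilon)E_*\Gamma^m$. On its own segment it is at least $(1-3\epsilon)E_*\Gamma^m$, which exceeds $(1-\delta_2)\Gamma^{m+1}$ by (10).
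- For $j\ge1$, the form $e_{m,j}$ vanishes before segment $(m-1,0)$ and is at most $\Gamma^m$ on that segment. From segment $(m,0)$ onwards it is at most $(E_*+\epsilon E_n)\Gamma^m=(1-\delta_1)\Gamma^{m+1}$. Indeed, $D_j\perp u$ for $j<n$, and $-\lambda\langle D_n,u\rangle=\epsilon\zeta^2/t_n\le\epsilon t_n\|D_n\|^2\le\epsilon E_n$.

On a segment $(m,j)$ with $j\ge1$, we have $e_{m,j}>(1-\delta_1)\Gamma^m$, and $e_{m,n}\ge E_*\Gamma^m$ when $j=n$. So $e_{m,j}$ exceeds $e_{m,0}$ and all forms of other stages. Lemma 2 handles the remaining forms. On segment $(m,0)$, all forms are at most $\Gamma^{m+1}$, and the other forms with second index $0$ are at most $\Gamma^m$. Together with (11), these bounds prove (12).

*Step 2: The two objectives.* For each $i=(m,j)$, add one orthogonal coordinate, called a *tag*. Let $\xi_i$ be this coordinate multiplied by $\Lambda^m/\varepsilon_j$. The numbers $\varepsilon_0,\dots,\varepsilon_n>0$ will be chosen below. For $i'=(m',j')$, put

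$$\chi_{ii'}=\begin{cases}1,&|m-m'|\ge2,\\ \delta,&|m-m'|\le1,\ j\le j',\\ 0,&|m-m'|\le1,\ j>j'.\end{cases}$$

Define $H=\sum_i\xi_i$ and

$$F=\max\Bigl\{\epsilon\max_i(e_i)_++\sum_i|\xi_i|,\ \ \max_i\Bigl(e_i+\sum_{i'}\chi_{ii'}|\xi_{i'}|\Bigr)\Bigr\}.\tag{13}$$

The function $F$ is convex, polyhedral and positively homogeneous, and $F\ge|H|$.

Let $(p_+,q_+)$ and $(p_-,q_-)$ be the values in (7) at $(\beta,\gamma)=(b,c)$ and $(a,d)$, respectively. Put $Q=\sqrt{p_+p_-/(q_+q_-)}$. For a small $h>0$, set

$$\sigma\phi_2=h(F+H),\qquad\sigma^*\omega_2=hQ(F-H).$$

Both functions are minimized at $0$. Since $p_\pm/q_\pm=QK^{\pm1/2}$,

$$p_\pm\sigma\phi_2+q_\pm\sigma^*\omega_2=h_\pm(F\pm\delta H),\qquad h_\pm=h(p_\pm+Qq_\pm).\tag{14}$$

We start at $z^0=z^1=X_0^{(0)}$, with all tags zero.

*Step 3: Localization.* In stage $m$, call the spaces $V_{m-1},\dots,V_{m+2}$ and the tags of stages $m-2,\dots,m+2$ *live*. Nonexistent indices are omitted. Define $F_m$ and $H_m$ as above, using only the live tags and the forms of stages $m-1,m,m+1$. These functions depend only on live coordinates.

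Suppose that at some point every remaining form has positive part strictly below $\epsilon$ times the largest retained form. Then, in a neighbourhood of that point,

$$F\pm H=(F_m\pm H_m)+\sum_{i\text{ not live}}(|\xi_i|\pm\xi_i).\tag{15}$$

Now take $X$ on segment $i=(m,j)$. Set $|\xi_i|=e_i(X)/(1-\delta_2)$ and all other tags to zero. In $F_m$, the term indexed by $i$ equals $(1+\delta-\delta_2)|\xi_i|$. By (12), the first term is at most $(1+\epsilon)|\xi_i|$, and every term with $\chi_{i'i}=0$ is less than $|\xi_i|$. Every other term has $\chi_{i'i}=\delta$ and $e_{i'}<e_i$.

Thus term $i$ is the unique largest term. By compactness and scaling, it exceeds the others by at least $4\varkappa\Gamma^m$, for some $0<\varkappa\le1/(4\Gamma)$ independent of $m$, $S$ and the $\varepsilon_j$.

Call $\Delta\in\bigoplus V_{m'}$ *admissible in stage $m$* if its $V_{m'}$-component has norm at most $30\vartheta\lambda^{m'-2}$ for $m'\le m+2$ and vanishes otherwise. Fix $0<\vartheta<\lambda/20$ so small that admissible vectors satisfy $|e_{i'}(\Delta)|\le\varkappa\Gamma^m$ for all $i'$. By (11) and (12), formula (15) then holds near $X+\Delta$ for every $X$ in stage $m$, whatever the tags are.

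*Step 4: A reference motion.* Fix an admissible $\Delta$. We define a motion in the live coordinates whose $V$-components follow the path shifted by $\Delta$. Divide segment $i=(m,j)$ into $2N_j$ phases of equal duration, with alternating signs. During a phase of sign $\pm$, the tags behave as follows.

- Tag $i$ is set to $\xi_i=\mp e_i(X(t))/(1-\delta_2)$, where $X(t)$ is the unshifted path. It is reset to zero when the segment ends.
- Each tag $i'$ with $\chi_{ii'}=0$ moves with velocity $\mp\delta\nabla\xi_{i'}$. It starts at zero and returns to zero after every two phases.
- All other tags stay at zero.

Tags of the second kind have $j'<j$, and their values $|\xi_{i'}|$ sum to at most $C\Gamma^mN_j^{-1}\sum_{j'<j}\varepsilon_{j'}^{-2}$. The Euclidean total variation of tag $i$, including its jumps, is at most $CN_j\varepsilon_j\lambda^m$.

Choose $N_0,\varepsilon_0,N_1,\varepsilon_1,\dots,N_n,\varepsilon_n$ in this order. We can make the first bound at most $\varkappa\Gamma^m$, and the sum over $j$ of the second bounds at most $\vartheta\lambda^m$. We can also make $\max_j\varepsilon_j$ as small as we wish.

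By Step 3, term $i$ remains the largest term of $F_m$ along this motion. Therefore

$$v=\nabla e_i\mp\delta\sum_{i'\text{ live},\ \chi_{ii'}>0}\nabla\xi_{i'}\in\partial F_m.$$

Apart from the movement of tag $i$, the velocity of the motion is exactly $-(v\pm\delta\nabla H_m)$.

*Step 5: The algorithm follows the motion.* Put $h=h_*\tau^S$. In stage $m$, write $\hat h=h\tau^{-m}\le h_*$. The constants in $O(\cdot)$ below are independent of $m$, $S$ and $h_*$.

Wait for $k_0$ iterations, which include the prescribed ones. Then assign $\lfloor T/h_\pm\rfloor$ iterations, with the parameters of sign $\pm$, to each phase of that sign and duration $T$. Stage $m$ has $O(1/\hat h)$ iterations. We will stop each stage slightly before its end.

We prove by induction that, at the start of stage $m$, the displacement $\Delta$ from the path is admissible, the live tags have Euclidean norm at most $\vartheta\lambda^m$, and all coordinates that have never been live are zero.

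Run the stage with the separable functions in (15). Coordinates that have never been live remain zero. On the live coordinates, $\sigma_k\phi_2$ and $\sigma_k^*\omega_2$ have Lipschitz constant

$$G=O(h\Lambda^m)=O(\hat h\lambda^m).$$

In every earlier stage these coordinates were live or zero. By (7) and (A2), their increments are therefore $O(G)$. Once a space $V_{m'}$ has ceased to be live, its component moves only through inertia, by $O(h_*\lambda^{m'})$ in total.

Apply Lemma 4 in the live coordinates, sampling the reference motion at time intervals $h_\pm$ within each phase. During the initial wait, keep the reference fixed. Use the subgradients $v\pm\nabla H_m$ of $F_m\pm H_m$. By (14), the contributions to the error are as follows.

- The initial tags contribute at most $\vartheta\lambda^m$.
- The defects due to the directly prescribed tags sum to at most $\vartheta\lambda^m$.
- The defects due to the step sizes sum to at most $C\lambda^m\sup_{k>k_0}(|\sigma_k-\sigma|+|\sigma_k^*-\sigma^*|)$, with $C$ independent of $k_0$.
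- Rounding, waiting, inertia and the square-root term contribute $O(\sqrt{\hat h}\,\lambda^m)$.

Choose $k_0$ large and then $h_*$ small. The live part of the iterate then stays within $4\vartheta\lambda^m$ of the reference.

It remains to make the tags small enough for the next stage. Consider the final part of segment $(m,0)$, of length $\vartheta\lambda^m$. It contains at least $C^{-1}\vartheta/\hat h$ iterations, during which the live part of the iterate has norm at most $C\lambda^m$. In the live coordinates, Lemma 1(iii), (9) with $x=0$, and $F_m\pm H_m\ge0$ give

$$\|z^{k+1}\|^2\le\|w^k\|^2-C^{-1}hF_m(z^k)+O(G^2).$$

Sum over this final part. The inertial and $O(G^2)$ terms total $O(\hat h\lambda^{2m})$. Hence, for small $h_*$, one of these iterates satisfies $F_m(z^k)\le C\Gamma^m/\vartheta$, with $C$ independent of the $\varepsilon_j$.

By (13), the live tags of this iterate have norm at most $C\vartheta^{-1}\lambda^m\max_j\varepsilon_j$. This is at most $\vartheta\lambda^{m+1}$ if the $\varepsilon_j$ were chosen small enough. End stage $m$ at this iterate.

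Including the early stop, the live displacement from the path changes by at most $5\vartheta\lambda^m$ in stage $m$. A space $V_{m'}$ is live only in stages $m'-2,\dots,m'+1$. Its accumulated displacement is thus at most

$$20\vartheta\lambda^{m'-2}+O(h_*\lambda^{m'})\le30\vartheta\lambda^{m'-2}.$$

The same bound covers $\mathcal U_kw^k$ and $\mathcal T_ky^k$. So (15) holds near every computed proximal point. Since subdifferentials are local, the computed run is the true run. This completes the induction.

*Step 6: The residual.* During stage $S$, the $V_{S+1}$-component moves by at least $(\lambda-5\vartheta)\lambda^S\ge\lambda^{S+1}/2$. The full objectives are $O(h\Lambda^S)$-Lipschitz, so the inertial terms in (8) sum to $O(h_*\lambda^S)$. For small $h_*$, the residuals in this stage therefore sum to at least $C^{-1}\lambda^S$.

Now keep $h_*$ fixed and let $S\to\infty$. Stage $S$ has a bounded number of iterations, and their indices are comparable to $\tau^{-S}$. One of these indices $N$ satisfies

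$$\mathcal R(z^N)\ge C^{-1}\lambda^S\ge C^{-1}N^{-\rho'}.$$

By (11), this is at least $N^{-\rho}$ for large $S$. The dimension and the number of parameter changes are $O(S)=O(\log N)$. $\square$

The finite examples combine into a single trajectory.

**Theorem 1.** *Fix intervals as in (A1) and any sequences satisfying (A2) and (A3). There are problems (2) in $\ell^2$ with $\phi_1=\omega_1=0$ and $0\in\Theta$, a starting point $z^0=z^1$, and pairs $(\beta_k,\gamma_k)\in\{(b,c),(a,d)\}$ such that the sequence generated by (3) satisfies*

$$\limsup_{k\to\infty}k^\rho\,\mathcal R(z^k)=\infty\qquad\text{for every }\rho>\frac2{3+\sqrt K}.$$

**Proof.** Apply Proposition 1 successively with $\rho_i=\rho(K)+1/i$, each time prescribing the pairs already chosen. This gives one parameter sequence and increasing indices $N_i\ge2^{i^2}$ such that the $i$th instance has residual at least $N_i^{-\rho_i}$ at time $N_i$.

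Multiply the functions and the starting point of the $i$th instance by $2^{-i}$. By positive homogeneity, its iterates and residuals are multiplied by $2^{-i}$. On the Hilbert direct sum of the spaces, let $\phi_2$ and $\omega_2$ be the sums of these functions. They are nonnegative, convex and lower semi-continuous, and they vanish at $0$. Their proximity operators act componentwise. Thus

$$\mathcal R(z^{N_i})\ge2^{-i}N_i^{-\rho_i}\ge N_i^{-\rho(K)-2/i}.\qquad\square$$

### 3.2. The Upper Bounds

Put $\bar\sigma=\max\{\sigma\mathcal L_1,\sigma^*\mathcal L_2\}<2$ and $m_0=\frac12(1-\sqrt{\bar\sigma/2})$. The function $\varepsilon$ of Lemma 3 decreases to zero, so we may define $K_0>1$ by

$$\varepsilon(\sqrt{K_0})=m_0^2/9.$$

This constant is large and has not been optimized. For $\bar\sigma=1$ it is about $5\times10^8$.

**Theorem 2.** *Let $\{z^k\}$ be generated by (3) under (A1)–(A3). Let $z^*\in\Theta$ and $\mathcal E=\max\{\|z^0-z^*\|,\|z^1-z^*\|\}$. Then*

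$$\mathcal R(z^k)\le C\mathcal Ek^{-\rho}\qquad(k\ge1)$$

*in each of the following cases.*

(i) *$\rho<\rho(\max\{K,K_0\})$. Equality is allowed if the step sizes are constant.*

(ii) *$\rho=\rho(K)$, the sequences $\beta_k,\sigma_k,\sigma_k^*$ are constant, and $\mathcal U,\mathcal T$ are proximity operators.*

*The constant $C$ depends only on $\rho,a,b,c,d,\mathcal L_1,\mathcal L_2$ and the sequences in (A2) and (A3).*

**Proof.** Translate so that $z^*=0$. As in [5], nonexpansiveness gives $\|z^k\|\le\mathcal E\prod_j(1+2\alpha_j)$. We may therefore discard finitely many iterations and renumber. In particular, we may assume that $\bar\alpha=\sum_k\alpha_k$ is small.

Fix $N$. In each case we choose weights from Lemma 3, put $B_k=v_{k-1}\|z^k-z^{k-1}\|$, and find numbers $A_k\ge0$ with $A_1\le Cv_0\mathcal E$ such that

$$A_{n+1}^2+C^{-1}v_n^2\mathcal R(z^{n+1})^2\le A_1^2+\sum_{k\le n}(2\alpha_kA_kB_k+\alpha_k^2B_k^2)\qquad(n\le N).\tag{16}$$

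This suffices. Indeed, let $Z$ be the maximum of $A_k$, $B_k$ and $v_{k-1}\mathcal R(z^k)$ over $k\le N+1$. By (8), $B_{k+1}\le C(v_{k-1}\mathcal R(z^k)+\alpha_kB_k)$. Together with (16), this gives

$$Z\le Cv_0\mathcal E+C\sqrt{\bar\alpha}\,Z.$$

For small $\bar\alpha$, we conclude that $\mathcal R(z^{N+1})\le C\mathcal Ev_0/v_N\le C\mathcal EN^{-2/(3+\kappa)}$.

*Case (i).* Choose $\kappa^2\ge\max\{K,K_0\}$ with $2/(3+\kappa)\ge\rho$, taking $\kappa^2>K$ if the step sizes vary. After discarding enough iterations, Lemma 3 applies to

$$l_k=(p_k\sigma_k/\sigma,\ q_k\sigma_k^*/\sigma^*),\qquad\hat v_k=v_k.$$

Below, $o(1)$ denotes a quantity that can be made uniformly small by discarding more iterations.

Moving a linear function from $\phi_1$ to $\phi_2$ does not change $\mathcal U_k$. We may thus assume that both functions have minimum value $0$ at the origin, and likewise for $\omega_1,\omega_2$. Put

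$$g_k=\nabla\phi_1(w^k),\qquad\Psi_k=\phi_1(w^k)-\frac{\|g_k\|^2}{2\mathcal L_1}+\phi_2(\mathcal U_kw^k)\ge0.$$

Lemma 1(ii) and the inclusion $r_k/\sigma_k-g_k\in\partial\phi_2(\mathcal U_kw^k)$ give

$$\sigma_k(\Psi_k-\Psi_j)\le\langle r_k,w^k-w^j\rangle-\frac{\sigma_k}{\mathcal L_1}\langle g_k,g_k-g_j\rangle-\langle r_k-\sigma_kg_k,r_k-r_j\rangle.\tag{17}$$

This also holds with $(\Psi_j,w^j,g_j,r_j)$ replaced by zero. Being affine in these quantities, it holds for their averages $(\bar\Psi_k,\bar w_k,\bar g_k,\bar r_k)$.

Let $u_k=(r_k,\sqrt{\sigma/\mathcal L_1}\,g_k)\in\mathcal H^2$. By Young's inequality,

$$\tfrac12\|r_k\|^2-\sigma\langle g_k,r_k\rangle+\frac\sigma{\mathcal L_1}\|g_k\|^2\ge m_0\|u_k\|^2.$$

The averaged form of (17) therefore yields $\|\mathcal U_kw^k-\bar w_k\|^2\le\|w^k-\bar w_k\|^2-2P_k$, where

$$P_k=\sigma_k(\Psi_k-\bar\Psi_k)+(m_0-o(1))\|u_k\|^2-(1+\sqrt2+o(1))\|u_k\|\|\bar u_k\|.$$

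Define $\Psi_k^*$ and $u_k^*$ in the same way for the second problem at $y^k$. Since $\bar y_k=\bar w_k-\overline{(\beta r)}_k$, we obtain $\|\mathcal T_ky^k-\bar w_k\|^2\le\|y^k-\bar w_k\|^2-2P_k^*$. Here $P_k^*$ is the starred version of $P_k$, with the additional term $-\|r_k^*\|\,\|\overline{(\beta r)}_k\|$.

Put $\Sigma=\sum_{k\le n}v_k^2p_k\|u_k\|^2$ and $\Sigma^*=\sum_{k\le n}v_k^2q_k\|u_k^*\|^2$. Lemma 3(ii) and $q_k\beta_k^2\le p_k$ give

$$\sum_{k\le n}v_k^2q_k\|r_k^*\|\,\|\overline{(\beta r)}_k\|\le\bigl(\sqrt{\varepsilon(\kappa)}+o(1)\bigr)\sqrt{\Sigma\Sigma^*}.$$

Apply Lemma 3(i) to the function values and Lemma 3(ii) to the other averages. This gives

$$\sum_{k\le n}v_k^2(p_kP_k+q_kP_k^*)\ge\Bigl(m_0-\bigl(\tfrac32+\sqrt2\bigr)\sqrt{\varepsilon(\kappa)}-o(1)\Bigr)(\Sigma+\Sigma^*).$$

Since $\sqrt{\varepsilon(\kappa)}\le m_0/3$ and $\frac32+\sqrt2<3$, the coefficient is positive. By (8), the right side is at least $C^{-1}v_n^2\mathcal R(z^{n+1})^2$.

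Finally, put $A_k=v_{k-1}\|z^k-\bar w_{k-1}\|$. Equations (5) and (9) give

$$A_{k+1}^2+2v_k^2(p_kP_k+q_kP_k^*)\le(A_k+\alpha_kB_k)^2.$$

Summation proves (16).

*Case (ii).* Write $\mathcal U=\operatorname{prox}_{\psi_1}$ and $\mathcal T=\operatorname{prox}_{\psi_2}$, with $\psi_i(0)=\min\psi_i=0$. Let $f_1,f_2$ be the Moreau envelopes of $\psi_1,\psi_2$ with parameters $1-\beta$ and $1$. Put $\mathcal V=(1-\beta)\mathcal I+\beta\mathcal U$.

Since $\mathcal Vz=\mathcal Uz+(1-\beta)(z-\mathcal Uz)$, we have $\nabla f_1(\mathcal Vz)=z-\mathcal Uz$. Hence $\mathcal V=\operatorname{prox}_{\beta f_1}$. Also $\nabla f_2=\mathcal I-\mathcal T$, so Lemma 1(ii) gives

$$\mathcal R(z)^2\le C(f_1+f_2)(\mathcal Vz).\tag{18}$$

Set $x_k=\mathcal Vz^{k+1}$ for $k\ge0$. By (7),

$$x_k=\operatorname{prox}_{\beta f_1}\bigl(y^k-(p_k-\beta)\nabla f_1(y^k)-q_k\nabla f_2(y^k)\bigr).$$

Because $p_k-\beta=(1-\gamma_k)(1-\beta)$, the function $(p_k-\beta)f_1+q_kf_2$ is convex with $1$-Lipschitz gradient. Thus Lemma 1(iii) applies to the objective $p_kf_1+q_kf_2$.

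Use Lemma 3 with $\kappa=\sqrt K$, $l_k=(p_k,q_k)$ and $\hat v_k=v_{k-1}$. Put $\Psi_{k,i}=f_i(x_k)$ and $A_{k+1}=v_k\|x_k-\bar x_k\|$. Note that $\|y^k-x_{k-1}\|\le\alpha_k\|z^k-z^{k-1}\|$. Lemma 1(iii) at the comparison point $\bar x_{k-1}$, Jensen's inequality and (5) give

$$A_{k+1}^2+2v_kv_{k-1}\sum_{i=1}^2l_{k,i}(\Psi_{k,i}-\bar\Psi_{k,i})\le(A_k+\alpha_kB_k)^2.$$

Summation, Lemma 3(i) and (18) prove (16). $\square$

For a class of runs of (3), call the supremum of all $\rho$ such that every run satisfies $\mathcal R(z^k)=O(k^{-\rho})$ its *optimal exponent*. Theorems 1 and 2 give the following.

**Corollary 1.** *Fix sequences satisfying (A2) and (A3), and let the relaxation parameters be arbitrary subject to (A1). In $\ell^2$, the optimal exponent equals $2/(3+\sqrt K)$ in both of the following cases:*

(i) *over all problems (2) with $\Theta\ne\emptyset$, if $K\ge K_0$;*

(ii) *over those with $\phi_1=\omega_1=0$, for every $K>1$, if $a=b$ and the step sizes are constant.*

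**Open Problem:** For general composite problems with $1<K<K_0$, our results only place the optimal exponent in $[\rho(K_0),\rho(K)]$. What is its value, and does it depend on the step sizes?

## 4. Applications

### 4.1. Ranges of the Relaxation Parameters

Take $[a,b]=[c,d]=[t,1-t]$. Table 1 lists the limits that Theorem 1 places on any rate valid for all such parameters.

**Table 1.** Upper limits on the last-iterate exponent.

| $t$ | $K$ | $\rho(K)$ |
|---|---|---|
| 0.4 | 1.97 | 0.454 |
| 0.25 | 6.43 | 0.361 |
| 0.1 | 46.9 | 0.203 |
| 0.01 | 4974 | 0.027 |

As $t\to0$, we have $K\sim1/(2t^2)$. By Corollary 1(i), the optimal exponent over all composite problems is then asymptotic to $2\sqrt2\,t$. In particular, no positive exponent is valid for all the intervals allowed in [5]. The examples use oscillating parameters and do not address the convergent choices of $\beta_k,\gamma_k$ in the experiments of [5].

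### 4.2. Gradient Descent on Two Reweighted Losses

Let $\phi_1,\omega_1$ be convex, with $\mathcal L$-Lipschitz gradients and a common minimizer. For $0<t<1/2$, consider

$$z^{k+1}=z^k-\frac1{\mathcal L}\bigl((1-\gamma_k)\nabla\phi_1(z^k)+\gamma_k\nabla\omega_1(z^k)\bigr),\qquad\gamma_k\in[t,1-t].\tag{19}$$

**Corollary 2.** *Every sequence generated by (19) satisfies*

$$\|\nabla\phi_1(z^k)\|+\|\nabla\omega_1(z^k)\|=O\bigl(k^{-2t/(1+2t)}\bigr).$$

*There is a run in $\ell^2$ for which this fails with every larger exponent.*

**Proof.** Iteration (19) is (3) with $\alpha_k=\beta_k=0$, $\phi_2=\omega_2=0$ and step sizes $1/\mathcal L$. Here $\sqrt K=(1-t)/t$, so $\rho(K)=2t/(1+2t)$. The bound follows from Lemma 1(iv) and Theorem 2(ii). For sharpness, replace the functions of Theorem 1 by their Moreau envelopes with parameter $1/\mathcal L$. The gradient steps of these envelopes are the original proximity operators. $\square$

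If the $\gamma_k$ are independent and identically distributed, (19) is a stochastic gradient method covered by [11]. The expected gradient norms then decay like $k^{-1/2}$ up to logarithms. Corollary 2 shows that arbitrary weights in the same interval can be polynomially slower.

## 5. Conclusions

Under the hypotheses of [5], the residual of algorithm (3) always decays polynomially, but no exponent above $2/(3+\sqrt K)$ can be guaranteed. No summable inertia and no admissible convergent step sizes remove this restriction. The exponent is exact for composite problems with $K\ge K_0$, and for proximal problems with any $K>1$ when the step sizes and inner relaxation parameter are constant. The remaining composite range is open.
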